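# Courant–Fischer Principles over the Numerical Range and Matrix Convexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let a convex function $F:\mathbb R^2\to\mathbb R$ be applied to the Rayleigh quotients of two complex Hermitian matrices. The minimizer of the composite function is known to solve a nonlinear eigenvalue problem with eigenvector nonlinearity (NEPv), for the smallest eigenvalue. We ask whether the other eigenvalues obey a Courant–Fischer principle. The $k$th max–min value is always attained at an eigenvector of the NEPv for the $k$th smallest eigenvalue. Our main result is that, for fixed $k$, this value equals the $k$th min–max value for all Hermitian pairs if and only if the support functions of the sublevel sets of $F$ are matrix convex of order $k$ along every line that misses the origin. We deduce an eigenvalue formula for the least numerical radius of a $k$-by-$k$ compression of a matrix whose numerical range excludes the origin. The formula can fail without this assumption. Even with it, the analogue for the $p$-norm fails at $k=2$ whenever $1<p<\infty$ and $p\ne2$.

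## 1 Introduction

Let $A$ and $B$ be $n$-by-$n$ Hermitian matrices, let $F:\mathbb R^2\to\mathbb R$ be convex, and put

$$
\mathcal F(x)=F(\rho(x)),\qquad \rho(x)=\left[\frac{x^HAx}{x^Hx},\ \frac{x^HBx}{x^Hx}\right]^T,\qquad x\in\mathbb C^n\setminus\{0\}. \tag{1}
$$

The image of $\rho$ is the numerical range $W(A,B)$. Lu [1, Thm. 1] proved that $x$ minimizes $\mathcal F$ exactly when it solves the NEPv

$$
H_gx=\lambda x,\qquad H_g:=g_1A+g_2B,\qquad g\in\partial F(\rho(x)), \tag{2}
$$

with $\lambda$ the smallest eigenvalue of $H_g$. We say that a solution of (2) has *order $k$* if $\lambda$ is the $k$th smallest eigenvalue of $H_g$.

For linear $F$, solutions of every order are described by the Courant–Fischer theorem, on which much of the theory of Rayleigh–Ritz and block methods rests. Since [1] carries those methods over to (2), it is natural to ask whether the theorem carries over too. Its two sides are

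$$
\alpha_k=\max_{\dim\mathcal V=n-k+1}\ \min_{x\in\mathcal V\setminus\{0\}}\mathcal F(x),
\qquad
\beta_k=\min_{\dim\mathcal U=k}\ \max_{x\in\mathcal U\setminus\{0\}}\mathcal F(x). \tag{3}
$$

Any two such subspaces intersect nontrivially, so $\alpha_k\le\beta_k$. Equality is trivial for $k=1$ and $k=n$. For which $F$ does it hold in between?

Most related work concerns the extreme orders. For $k=1$, eigenvalue formulas are known for the Crawford number, where $F(y)=\|y\|_2$ [2], and for the max-ratio problem, where $F(y)=\max\{y_1,y_2\}$ [1, 3]. Bai and Lu [4] characterize the largest eigenvalue of a monotone NEPv variationally. Su, Lu and Bai [5, Thms. 5.1 and 6.3] relate the extrema of all eigenvalue curves of a Hermitian pencil to 2D eigenvalues, and give Rayleigh quotient formulas for the two extreme curves.

For intermediate $k$, the question is when some $k$-by-$k$ compression of $(A,B)$ has its numerical range in a prescribed convex set. The classical theorem answers this for a half-plane. Fan and Pall [6] cover strips, and the description of the higher-rank numerical range by Li and Sze [7] covers single points. The case of a wedge is closely related to variational principles for indefinite Hermitian pencils [8]. We know of no earlier criterion for general convex sets.

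Our main contribution is such a criterion, separately for each $k$. The equality $\alpha_k=\beta_k$ holds for all Hermitian pairs exactly when the support functions of the sublevel sets of $F$ are *matrix convex of order $k$*, in the sense of Kraus [9], along lines that miss the origin (Theorem 3). For example, the Courant–Fischer theorem holds for $F(y)=y_1+y_2^2$ and fails for $F(y)=y_1+y_2^4$. For the Crawford objective and $0\notin W(A,B)$, we obtain

$$
\min_{\dim\mathcal U=k}\ \max_{x\in\mathcal U,\ \|x\|_2=1}\bigl|x^H(A+\jmath B)x\bigr|
=\max_{\theta}\ \lambda_k(A\cos\theta+B\sin\theta). \tag{4}
$$

This identity runs from the Crawford number at $k=1$ to the numerical radius at $k=n$.

Section 2 treats the max–min values. Section 3 proves the criterion for a function of one variable, and Section 4 extends it to general objectives. Section 5 applies the results to the objectives of [1], and Section 6 concludes.

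**Notation.** Subspaces are complex and $\jmath=\sqrt{-1}$. The eigenvalues of a Hermitian matrix are ordered as $\lambda_1\le\dots\le\lambda_n$. We write $X\circ Y$ for the entrywise product, and "$X\succeq0$ on $\mathcal U$" means $x^HXx\ge0$ for all $x\in\mathcal U$. The set $W(\mathcal U)=\rho(\mathcal U\setminus\{0\})$ is compact, and it is convex by the Toeplitz–Hausdorff theorem. The conjugate of $F$ is $F^*(g)=\sup_y\{g^Ty-F(y)\}$, and the support function of a set $K$ is $h_K(g)=\sup_{y\in K}g^Ty$. Second divided differences are denoted by $f[s_0,s_1,s_2]$, with derivatives used at repeated nodes.

## 2 Max–min values and nonlinear eigenvectors

The max–min half of the theory needs no assumption beyond convexity. The following result extends the existence statement of [1, Thm. 1] to all orders. Its perturbation step is analogous to [5, Thm. 5.1].

**Theorem 1.** *Let $F:\mathbb R^2\to\mathbb R$ be convex and $1\le k\le n$. Then*

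$$
\alpha_k=\max_{g\in\mathbb R^2}\ \{\lambda_k(H_g)-F^*(g)\}. \tag{5}
$$

*For every maximizer $g$, the NEPv* (2) *has a solution $x$ of order $k$ with this $g$ and with $\mathcal F(x)=\alpha_k$. No solution of order at most $k$ has a larger value.*

*Proof.* For a compact convex set $C$, Fenchel duality gives

$$
\min_{y\in C}F(y)=\max_g\Bigl\{\min_{y\in C}g^Ty-F^*(g)\Bigr\}. \tag{6}
$$

Take $C=W(\mathcal V)$, maximize over $\mathcal V$, and exchange the two maxima. The classical max–min formula for $\lambda_k(H_g)$ then yields (5). If $x$ solves (2), then $\mathcal F(x)=\lambda-F^*(g)$, which proves the last assertion.

Now let $g$ be a maximizer, and let $\mathcal E$ be the eigenspace of $H_g$ for $\lambda=\lambda_k(H_g)$. For $d\in\mathbb R^2$ and $t\downarrow0$, maximality and first-order perturbation theory give

$$
F^*(g+td)-F^*(g)\ \ge\ \lambda_k(H_{g+td})-\lambda\ \ge\ t\min_{y\in W(\mathcal E)}d^Ty-O(t^2).
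$$

By convexity, $F^*(g+d)-F^*(g)\ge\min_{y\in W(\mathcal E)}d^Ty$ for all $d$. Since $g^Ty=\lambda$ on $W(\mathcal E)$, formula (6) provides an $x\in\mathcal E$ with

$$
F(\rho(x))\le\lambda-F^*(g)=g^T\rho(x)-F^*(g).
$$

This is the equality case of the Fenchel–Young inequality. Hence $g\in\partial F(\rho(x))$ and $\mathcal F(x)=\alpha_k$. □

In particular, the values $\widehat\alpha_k$ of a nonlinear Rayleigh–Ritz projection onto an $r$-dimensional subspace interlace the original ones: $\alpha_k\le\widehat\alpha_k\le\alpha_{k+n-r}$.

## 3 Min–max values and matrix convexity

A function $f$ on an open interval is *$k$-convex*, or matrix convex of order $k$, if

$$
f(tX+(1-t)Y)\preceq tf(X)+(1-t)f(Y),\qquad 0\le t\le1,
$$

for all $k$-by-$k$ Hermitian $X,Y$ with spectra in that interval. It is *operator convex* if this holds for every $k$. Mollification and pointwise limits preserve $k$-convexity.

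We use the following criterion. A smooth $f$ is $k$-convex if and only if the *Kraus matrix*

$$
\bigl(f[s_0,s_i,s_j]\bigr)_{i,j=1}^k \tag{7}
$$

is positive semidefinite for all nodes $s_0,\dots,s_k$ in the interval. This is elementary for $k=1$. Kraus [9] proved it with $s_0$ restricted to $\{s_1,\dots,s_k\}$, and Heinävaara [10] proved the version with arbitrary $s_0$.

We call a closed convex function $\psi:\mathbb R\to\mathbb R\cup\{+\infty\}$ $k$-convex if it is $k$-convex on the interior of its domain. This interior may be empty.

**Theorem 2.** *Let $\psi:\mathbb R\to\mathbb R\cup\{+\infty\}$ be closed, proper and convex, and let $k\ge1$. The following are equivalent.*

(a) *The function $\psi$ is $k$-convex.*

(b) *Whenever $A,B$ are Hermitian of size $n\ge k$ and $\lambda_k(A+sB)\le\psi(s)$ for all $s$, there is a single $k$-dimensional subspace on which $A+sB\preceq\psi(s)I$ for all $s$ in the domain of $\psi$.*

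The hypothesis in (b) supplies a suitable subspace for each $s$ separately. The content of (b) is that the subspace need not depend on $s$.

### 3.1 Sufficiency

We first treat a regularized problem. Call a smooth function $\chi$ on $(-1,1)$ a *$k$-barrier* if it tends to $+\infty$ at both ends and its Kraus matrices (7) are positive definite for distinct nodes. Such a function is strictly convex, and $\chi'(s)\to\pm\infty$ as $s\to\pm1$. Put

$$
Q(s)=\chi(s)I-A-sB,\qquad
m=\max_{\dim\mathcal U=k}\ \min_{|s|<1}\ \min_{x\in\mathcal U,\ \|x\|_2=1}x^HQ(s)x. \tag{8}
$$

Because $\chi$ blows up, only a compact range of $s$ matters, locally uniformly in $A$ and $B$. The extrema in (8) are therefore attained.

A *critical pair* $(s,x)$ consists of a point $s$ and a unit eigenvector $x$ of $Q(s)$, taken up to a phase, such that $x^HQ'(s)x=0$. The corresponding eigenvalue is its *critical value*.

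**Lemma 1.** *If $\chi$ is a $k$-barrier, then every optimal subspace in* (8) *contains the vector of a critical pair with critical value $m$.*

*Proof.* By shifting $A$, assume $m=0$. Let $\mathcal U$ be optimal, so that $Q(s)\succeq0$ on $\mathcal U$. Let $\mathcal N_s\subset\mathcal U$ be the null space of this restricted form.

We claim that the sum of the spaces $\mathcal N_s$ is direct. Otherwise, take a shortest relation

$$
x_0+x_1+\dots+x_r=0,\qquad 0\ne x_i\in\mathcal N_{s_i},
$$

with distinct $s_i$. Then $x_1,\dots,x_r$ are linearly independent, so $r\le k$.

The function $s\mapsto x_i^HQ(s)x_j$ differs from $(x_i^Hx_j)\chi(s)$ by an affine function, and it vanishes at $s_i$ and $s_j$. For $i=j$ the zero is at least double, since the function is nonnegative. The interpolation error formula gives

$$
x_i^HQ(s)x_j=\chi[s,s_i,s_j]\,(s-s_i)(s-s_j)\,x_i^Hx_j. \tag{9}
$$

With $w_i=(s_0-s_i)x_i\ne0$, we obtain

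$$
0=x_0^HQ(s_0)x_0=\sum_{i,j=1}^r\chi[s_0,s_i,s_j]\,w_i^Hw_j>0,
$$

because the Kraus matrix is positive definite. This contradiction proves the claim.

By the claim, there is a linear map $Z:\mathcal U\to\mathbb C^n$ that agrees with $Q(s)$ on $\mathcal N_s$ for every $s$. Suppose that no $\mathcal N_s$ contains a nonzero null vector of the full matrix $Q(s)$. For unit $x\in\mathcal U$ and $s$ in a compact interval,

$$
(x+tZx)^HQ(s)(x+tZx)=x^HQ(s)x+2t\operatorname{Re}\bigl((Zx)^HQ(s)x\bigr)+O(t^2).
$$

The first term is nonnegative. Wherever it vanishes, the coefficient of $t$ equals $2\|Q(s)x\|_2^2>0$. By compactness, all $Q(s)$ are positive definite on $(I+tZ)\mathcal U$ for small $t>0$, contradicting $m=0$.

Hence $Q(s)x=0$ for some $s$ and some unit $x\in\mathcal U$. The nonnegative function $x^HQ(\cdot)x$ vanishes at $s$, and so does its derivative. □

It remains to determine which eigenvalue curve carries this critical pair. The proof uses the freedom to multiply a vector by a complex phase.

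**Lemma 2.** *Suppose that $\chi(s)-\varepsilon s^2$ is a $k$-barrier for some $\varepsilon>0$. Then*

$$
m\ \ge\ \min_{|s|<1}\{\chi(s)-\lambda_k(A+sB)\}. \tag{10}
$$

*Proof.* Both sides are continuous in $(A,B)$. By Appendix A, we may therefore assume that the eigenvalues of $Q(s)$ are simple, that the critical points of the eigenvalue curves are nondegenerate and finite in number, and that all critical values are distinct. Shift $A$ so that $m=0$. By Lemma 1, there is a critical pair $(s_0,x_0)$ with value $0$, and it is unique.

We first find an optimal subspace with a quantitative margin. For small $\delta\in(0,\varepsilon)$, consider

$$
Q_\delta(s)=Q(s)-\delta(s-s_0)^2I-\delta(I-x_0x_0^H).
$$

This family again has the form (8) with a $k$-barrier, and its optimal value $m_\delta$ tends to $0$ with $\delta$. By nondegeneracy, its critical pairs are small perturbations of those of $Q$, so only one of them has a value near $0$. That pair is $(s_0,x_0)$ itself, which remains critical with value $0$.

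Lemma 1, applied to $Q_\delta$, now forces $m_\delta=0$. Fixing such a $\delta$, we obtain a $k$-dimensional subspace $\mathcal U\ni x_0$ with

$$
Q(s)\succeq\delta(s-s_0)^2I+\delta(I-x_0x_0^H)\quad\text{on }\mathcal U,\qquad |s|<1. \tag{11}
$$

Suppose that $Q(s_0)$ has at least $k$ positive eigenvalues. The space $\mathcal U_1=\mathcal U\cap x_0^\perp$ has dimension $k-1$, so there is a vector $v$ with

$$
p:=v^HQ(s_0)v>0,\qquad v^HQ(s_0)u=0\quad\text{for all }u\in\mathcal U_1.
$$

Multiply $v$ by a phase so that $\operatorname{Re}\bigl(v^HQ'(s_0)x_0\bigr)=0$. On a compact range of $s$, we then have

$$
\operatorname{Re}\bigl(v^HQ(s)x_0\bigr)=O(|s-s_0|^2),\qquad
v^HQ(s)u=O(|s-s_0|\,\|u\|_2),\qquad
v^HQ(s)v=p+O(|s-s_0|).
$$

Let $x=\xi(x_0+tv)+u$ with $\xi\in\mathbb C$, $u\in\mathcal U_1$ and $t>0$. Write $a=|\xi|\,|s-s_0|$, $b=\|u\|_2$ and $c=t|\xi|$. These estimates and (11) give

$$
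x^HQ(s)x\ \ge\ \delta(a^2+b^2)+pc^2-Ct\,(a^2+ab+ac)
$$

for some constant $C$. For small $t$, the right side is positive definite in $(a,b,c)$. Thus all $Q(s)$ are positive definite on $\operatorname{span}\{x_0+tv\}+\mathcal U_1$, which contradicts $m=0$.

Hence $Q(s_0)$ has at most $k-1$ positive eigenvalues. This means $\chi(s_0)-\lambda_k(A+s_0B)\le0=m$. □

*Proof of Theorem 2, (a) ⇒ (b).* If the domain of $\psi$ is a single point $s$, take the first $k$ eigenvectors of $A+sB$. Otherwise, fix a compact interval in the interior of the domain. After an affine change of $s$, it is $[-1,1]$.

Choose a mollification $\psi_\varepsilon$ with $|\psi_\varepsilon-\psi|\le\varepsilon$ on $[-1,1]$, and put

$$
\chi(s)=\psi_\varepsilon(s)+\varepsilon s^2-\varepsilon\log(1-s^2).
$$

The Kraus matrix of $-\log(1-s)$ has the entries

$$
\int_1^\infty\frac{dq}{(q-s_0)(q-s_i)(q-s_j)}.
$$

For distinct nodes this is a Gram matrix of linearly independent functions, hence positive definite. The same holds for $-\log(1+s)$ by reflection. Since $\psi_\varepsilon$ is $k$-convex, $\chi(s)-\varepsilon s^2$ is a $k$-barrier.

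Lemma 2 gives $m\ge-\varepsilon$. So there is a $k$-dimensional subspace on which $A+sB\preceq(\chi(s)+\varepsilon)I$ for all $|s|<1$. Let $\varepsilon\to0$, and then let the compact intervals exhaust the interior of the domain. Compactness of the Grassmannian yields one subspace that works throughout the interior. It also works at any endpoint in the domain, because a closed convex function of one variable is continuous on its domain. □

### 3.2 Necessity

For the converse we read (9) backwards. We construct a pencil that forces the choice of the subspace and displays a prescribed Kraus matrix on it.

**Lemma 3.** *Let $\psi\ge0$ be closed, proper and convex, but not $k$-convex. Then there is a Hermitian pair of size $2k$ with the following properties.*

(i) *We have $\lambda_k(A+sB)\le\psi(s)$ for all $s$.*

(ii) *There is no $k$-dimensional subspace on which $A+sB\preceq\psi(s)I$ for all $s$ in the domain of $\psi$.*

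(iii) *There is a $k$-dimensional subspace on which $\rho\equiv[\mu,0]^T$, for some $\mu>0$.*

*Proof.* Some mollification of $\psi$ is not $k$-convex, so one of its Kraus matrices, at distinct nodes, is not positive semidefinite. That matrix is an average of Kraus matrices of $\psi$ at translated nodes, and these exist for almost every translation. Hence there are distinct interior points $s_0,\dots,s_k$ of the domain, at which $\psi$ is differentiable, such that

$$
\Psi(s):=\bigl(\psi[s,s_i,s_j]\bigr)_{i,j=1}^k
$$

is not positive semidefinite at $s=s_0$. Let $G$ be the all-ones matrix plus $\eta I$, with $\eta>0$ so small that $G\circ\Psi(s_0)$ is still not positive semidefinite.

Let $\ell_{ij}$ be the affine interpolant of $\psi$ at $s_i$ and $s_j$, which is the tangent when $i=j$. Put $L(s)=(\ell_{ij}(s))$ and $D(s)=\operatorname{diag}(s-s_1,\dots,s-s_k)$. Choose $\mu>\max_i\psi(s_i)$. With $N=G\oplus I_k$ and a parameter $\gamma>0$, define $A$ and $B$ by

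$$
N^{1/2}(A+sB)N^{1/2}=
\begin{bmatrix}G\circ L(s)&\gamma D(s)\\ \gamma D(s)&\mu I\end{bmatrix}.
$$

The second block gives (iii). For $s$ in the domain, $\psi(s)I-A-sB$ is congruent, through the fixed matrix $N^{1/2}$, to

$$
R(s)=\begin{bmatrix}\psi(s)G-G\circ L(s)&-\gamma D(s)\\ -\gamma D(s)&(\psi(s)-\mu)I\end{bmatrix}.
$$

Away from $s_1,\dots,s_k$, the leading block of $R(s)$ equals $D(s)\bigl(G\circ\Psi(s)\bigr)D(s)$.

If $\psi(s)\ge\mu$, then (i) follows from the second block. On the set where $0\le\psi(s)<\mu$, the Schur complement of the second block is

$$
S(s)=D(s)\Bigl(G\circ\Psi(s)+\frac{\gamma^2}{\mu-\psi(s)}I\Bigr)D(s).
$$

The diagonal of $\Psi(s)$ is nonnegative by convexity. Its off-diagonal entries are bounded on this set: near the nodes because $\psi$ is locally Lipschitz, and elsewhere because $|\psi(s)-\ell_{ij}(s)|=O(1+|s|)$. For large $\gamma$ we thus have $S(s)\succeq D(s)^2$, and by continuity this holds at the nodes too. This proves (i).

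For $1\le i\le k$ we have $R(s_i)e_i=0$ and $S(s_i)\succeq D(s_i)^2$. So $R(s_i)$ has $k$ negative eigenvalues, $k-1$ positive eigenvalues, and null space $\operatorname{span}\{e_i\}$. Any $k$-dimensional subspace meets its nonpositive spectral subspace nontrivially. If $R(s_i)\succeq0$ on the former, then the intersection consists of null vectors, so the subspace contains $e_i$.

The only candidate for a subspace on which all $R(s)$ are positive semidefinite is therefore $\operatorname{span}\{e_1,\dots,e_k\}$. It fails at $s=s_0$, which proves (ii). □

*Proof of Theorem 2, (b) ⇒ (a).* Subtracting an affine function from $\psi$ affects neither statement. We may thus assume $\psi\ge0$ and apply Lemma 3. □

**Corollary 1.** *Let $F(y)=y_1+\phi(y_2)$ with $\phi:\mathbb R\to\mathbb R$ convex. Then $\alpha_k=\beta_k$ for all Hermitian pairs of all sizes $n\ge k$ if and only if $\phi^*$ is $k$-convex.*

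*Proof.* By (5), $\alpha_k\le c$ means that $\lambda_k(A+sB)\le c+\phi^*(s)$ for all $s$. Also, $\mathcal F\le c$ on a subspace means that $A+sB\preceq(c+\phi^*(s))I$ there for all $s$. Apply Theorem 2 to $\psi=c+\phi^*$. □

On a bounded interval there are polynomials that are $k$-convex but not $(k+1)$-convex [11]. Taking conjugates, we see that for every $k$ some objective satisfies the first $k$ Courant–Fischer equalities for all pairs, but not the next one.

## 4 Extension to general objective functions

We need two known results on compressions.

- **Fan and Pall [6].** Any numbers $\nu_1\le\dots\le\nu_k$ with $\lambda_i(B)\le\nu_i\le\lambda_{n-k+i}(B)$ are the eigenvalues of a $k$-by-$k$ compression of $B$.
- **Li and Sze [7].** If $y\in\mathbb R^2$ satisfies $\lambda_k(H_g)\le g^Ty$ for all $g$, then $W(\mathcal U)=\{y\}$ for some $k$-dimensional $\mathcal U$.

Let $K$ be a nonempty closed convex set. By strict separation and the classical max–min formula, $W(\mathcal V)$ meets $K$ for every $\mathcal V$ of dimension $n-k+1$ if and only if

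$$
\lambda_k(H_g)\le h_K(g)\qquad\text{for all }g\in\mathbb R^2. \tag{12}
$$

We say that $K$ has *property $\mathrm{CF}_k$* if, for every Hermitian pair of size $n\ge k$, condition (12) implies that $W(\mathcal U)\subset K$ for some $k$-dimensional $\mathcal U$.

**Theorem 3 (Courant–Fischer criterion).** *Let $k\ge1$. A nonempty closed convex set $K\subset\mathbb R^2$ has property $\mathrm{CF}_k$ if and only if*

$$
s\mapsto h_K(g+sd)\ \text{ is }k\text{-convex for all linearly independent }g,d\in\mathbb R^2. \tag{13}
$$

*Consequently, a convex $F:\mathbb R^2\to\mathbb R$ satisfies $\alpha_k=\beta_k$ for all Hermitian pairs of all sizes $n\ge k$ if and only if each nonempty set $\{F\le c\}$ satisfies* (13).

*Proof.* For $K=\{F\le c\}$, condition (12) says that $\alpha_k\le c$, and the existence of $\mathcal U$ says that $\beta_k\le c$. So the second assertion follows from the first. Both $\mathrm{CF}_k$ and (13) are invariant under invertible affine changes of $y$. Both always hold for $k=1$, so let $k\ge2$.

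Suppose that (13) fails. Choose coordinates such that $0\in K$ and $\psi(s)=h_K(1,s)$ is not $k$-convex. Then $h_K\ge0$, and we take the pair from Lemma 3. Condition (12) holds for $g_1>0$ by (i). It holds for $g_1\le0$ because (iii) gives $\lambda_k(H_g)\le g_1\mu\le0$. By (ii), no $k$-dimensional $\mathcal U$ has $W(\mathcal U)\subset K$.

Conversely, assume (12) and (13), and first let $K$ be unbounded. Choose coordinates such that $-e_1$ is a recession direction of $K$. Then $h_K(g)=+\infty$ whenever $g_1<0$. There are two cases.

- Suppose $\psi(s)=h_K(1,s)$ is finite somewhere. Any finite value of $h_K$ with $g_1=0$ is then a limit of values with $g_1>0$. Hence $K=\{y:y_1+sy_2\le\psi(s)\text{ for all }s\}$, and Theorem 2 supplies $\mathcal U$.
- Suppose $\psi\equiv+\infty$. Then $K=\{y:a\le y_2\le b\}$, where the bounds may be infinite. Condition (12) gives $\lambda_k(B)\le b$ and $a\le\lambda_{n-k+1}(B)$. The Fan–Pall theorem with $\nu_i=\max\{a,\lambda_i(B)\}$ supplies $\mathcal U$.

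Now let $K$ be bounded. Any mollification $f$ of $h_K(1,\cdot)$ is Lipschitz and $2$-convex on $\mathbb R$. The function

$$
\omega(t)=\frac{f(t)+f(-t)-2f(0)}{t},\qquad t>0,
$$

is nonnegative and bounded. Testing the Kraus matrix with nodes $0,t,-t$ on the vector $[1,-1]^T$ gives $\omega'(t)\ge\omega(t)/t$. So $\omega(t)/t$ is nonnegative and nondecreasing, and it tends to $0$ as $t\to\infty$. Hence $\omega\equiv0$, and $f$ is affine.

It follows that $h_K(1,\cdot)$ is affine, so $y_2$ is constant on $K$. The same argument applies to $y_1$. Thus $K$ is a point, and the Li–Sze theorem supplies $\mathcal U$. □

The proof shows that for $k\ge2$ the only bounded sets with property $\mathrm{CF}_k$ are points. A weaker statement nevertheless survives for every convex objective.

**Theorem 4.** *For every convex $F:\mathbb R^2\to\mathbb R$ and every $k$ with $2k-1\le n$, we have $\alpha_k\le\beta_k\le\alpha_{2k-1}$.*

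*Proof.* The compact convex set $K=\{F\le\alpha_{2k-1}\}\cap W(A,B)$ satisfies (12) with index $2k-1$. We show by induction on $k$ that any compact convex $K$ with this property contains $W(\mathcal U)$ for some $k$-dimensional $\mathcal U$. This is clear for $k=1$.

Translate so that $0\in K$, and take the least $t\in[0,1]$ such that $\lambda_{2k-1}(H_g)\le t\,h_K(g)$ for all $g$. If $t=0$, apply the Li–Sze theorem. Otherwise equality holds at some unit vector $g$. Then $g$ is a maximizer in (5) for the objective $\operatorname{dist}(\cdot,tK)$ and the index $2k-1$, with value $0$. Theorem 1 gives an eigenvector $x$ of $H_g$ with $\rho(x)\in tK\subset K$.

Since $g\ne0$, the space $\mathcal X=\operatorname{span}\{x,Ax,Bx\}$ has dimension at most two. By Cauchy interlacing, the compression of $(A,B)$ to $\mathcal X^\perp$ satisfies (12) with index $2k-3$. Induction gives a $(k-1)$-dimensional $\mathcal U'\subset\mathcal X^\perp$ with $W(\mathcal U')\subset K$. All cross terms between $x$ and $\mathcal U'$ vanish, so $W(\operatorname{span}\{x\}+\mathcal U')$ is the convex hull of $\rho(x)$ and $W(\mathcal U')$. It lies in $K$. □

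## 5 Examples

We use the standard facts that affine functions, $s^2$, $s\log s$ and $-\sqrt{1-s^2}$ are operator convex on their domains; see [12, Ch. V]. The last follows from the operator convexity of $s^2$ and the operator monotonicity and concavity of the square root.

### 5.1 Norm objectives

By Theorem 3, no norm satisfies $\alpha_2=\beta_2$ for all pairs. The coercivity computations in [1], however, concern *definite* pairs, that is, pairs with $0\notin W(A,B)$. For these, the Euclidean norm satisfies all of the equalities.

**Theorem 5.** *If $0\notin W(A,B)$, then* (4) *holds for $k=1,\dots,n$.*

*Proof.* Let $F(y)=\|y\|_2$. After a rotation of the plane, we may assume $A\succ0$. The right side $c$ of (4) is then positive, and it equals $\alpha_k$ by (5).

Put $\psi(s)=-\sqrt{1-s^2}$ on $[-1,1]$. By the definition of $c$, the matrix $cI-sB+\psi(s)A$ has at least $k$ nonnegative eigenvalues. By congruence,

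$$
\lambda_k\bigl(A^{-1/2}(sB-cI)A^{-1/2}\bigr)\le\psi(s),\qquad |s|\le1.
$$

Apply Theorem 2 to this pencil and undo the congruence. We obtain a $k$-dimensional subspace on which $\sqrt{1-s^2}\,A+sB\preceq cI$ for all $|s|\le1$. For $y_1>0$, the maximum of $\sqrt{1-s^2}\,y_1+sy_2$ over $s$ is $\|y\|_2$. Hence $\beta_k\le c$. □

**Example 1.** Without definiteness, (4) can fail by an arbitrarily large factor. Let $T=A+\jmath B$ be the $4$-by-$4$ matrix with superdiagonal $(1,r,1)$, where $r\ge1$, and zeros elsewhere.

For every $\theta$, the eigenvalues of $A\cos\theta+B\sin\theta$ are $\pm\sigma_1/2$ and $\pm\sigma_2/2$, where $\sigma_1\ge\sigma_2$ are the singular values of $\left[\begin{smallmatrix}1&0\\ r&1\end{smallmatrix}\right]$. Thus $\alpha_3=\sigma_2/2\le1/(2r)$.

On the other hand, $T$ has singular values $r,1,1,0$. By interlacing, every $3$-by-$3$ compression of $T$ has norm at least $1$, hence numerical radius at least $1/2$. So $\beta_3\ge1/2$.

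**Example 2.** Let $1<p<\infty$ and $p\ne2$. The conjugate of $|t|^p$ is a positive multiple of $|s|^q$, where $1/p+1/q=1$. This function is not $2$-convex:

- For $q<2$, its Kraus matrix at the nodes $0,1,-1$ has diagonal entries $q-1$ and off-diagonal entries $1$.
- For $q>2$, its Kraus matrix at the nodes $s_0,0,1$ tends to $\left[\begin{smallmatrix}0&1\\1&q-1\end{smallmatrix}\right]$ as $s_0\to0$.

In both cases some Kraus matrix at distinct nodes is indefinite, and this persists under fine mollification. By Corollary 1, the objective $F_0(y)=y_1+|y_2|^p$ has $\alpha_2<\beta_2$ for some pair $(A,B)$.

For small $\delta>0$, the pair $(I+\delta^pA/p,\ \delta B)$ is definite. Its Rayleigh quotients $\rho_\delta$ satisfy

$$
\|\rho_\delta(x)\|_p^p=1+\delta^pF_0(\rho(x))+O(\delta^{2p}),
$$

uniformly in $x$. So $\alpha_2<\beta_2$ for the $p$-norm and this definite pair. This separates the two test objectives $p=2$ and $p=1.1$ of [1].

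### 5.2 Max-ratio and quadratic objectives

**Example 3.** Write $\max\{y_1,y_2\}=y_2+\phi(y_1-y_2)$ with $\phi(t)=\max\{t,0\}$. Then $\phi^*$ vanishes on its domain $[0,1]$, and Corollary 1 gives

$$
\min_{\dim\mathcal U=k}\ \max_{x\in\mathcal U,\ \|x\|_2=1}\max\{x^HAx,\,x^HBx\}
=\max_{0\le t\le1}\lambda_k\bigl(tA+(1-t)B\bigr).
$$

This is the wedge case mentioned in the introduction, and it reduces to [1, Lemma 2(a)] for $k=1$.

All the equalities $\alpha_k=\beta_k$ persist under the smoothing $F(y)=\varepsilon\log(e^{y_1/\varepsilon}+e^{y_2/\varepsilon})$ with $\varepsilon>0$. Indeed, the conjugate becomes $\varepsilon\bigl(s\log s+(1-s)\log(1-s)\bigr)$, which is operator convex on $[0,1]$.

**Example 4.** Since $s^2$ is operator convex, $F(y)=y_1+y_2^2$ satisfies $\alpha_k=\beta_k$ for all $k$. This has a consequence for Hermitian quadratic matrix polynomials $P(s)=s^2M_2+sM_1+M_0$ with $M_2\succ0$. After a congruence, Theorem 2 shows that the largest number of negative eigenvalues of $P(s)$, over real $s$, equals the least codimension of a subspace on which

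$$
(x^HM_1x)^2\le4\,(x^HM_2x)(x^HM_0x).
$$

The case in which both numbers equal $n$ is the classical criterion that $P$ is hyperbolic exactly when $P(s)\prec0$ for some real $s$ [13, §31].

## 6 Conclusions

The NEPv of convex minimization over the numerical range has solutions of every order, and the max–min values always belong to such solutions. Whether the min–max values agree with them for all Hermitian pairs is decided, order by order, by matrix convexity. Agreement holds for the max-ratio objective, and for the Crawford objective on definite pairs.

Two questions remain open here. The index $2k-1$ in Theorem 4 is optimal for $k=2$ by Example 2, but we have not determined the optimal index for larger $k$. We also do not know whether norms induced by inner products are the only norms that satisfy all the equalities on definite pairs.

## A Generic pairs in Lemma 2

Fix a $k$-barrier $\chi$. We obtain the three properties used in Lemma 2 by successive, arbitrarily small perturbations. Each perturbation is chosen small enough to preserve the properties already obtained.

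First, the Hermitian matrices with a repeated eigenvalue form a semialgebraic set of real codimension three. Hence, for almost every $A$, the matrix $A+sB$ has simple eigenvalues for all $s\in[-1,1]$. The eigenvalue curves $q_j(s)=\chi(s)-\lambda_j(A+sB)$ are then smooth. Their critical points correspond exactly to the critical pairs, and they lie in a compact subinterval because $\chi'$ blows up.

Second, replace $B$ by $B+\tau I$, where $\tau$ is a common regular value of $q_1',\dots,q_n'$. By Sard's theorem, $\tau$ can be arbitrarily small. All critical points are now nondegenerate, hence finite in number.

Third, replace $A$ by $A+tE$ with $E$ Hermitian. The critical value belonging to a pair $(s_i,x_i)$ depends smoothly on $t$, with derivative $-x_i^HEx_i$ at $t=0$. The vector $x_i$ determines $s_i$ through $\chi'(s_i)=x_i^HBx_i$, so the matrices $x_ix_i^H$ are pairwise distinct. We can therefore choose $E$ so that these derivatives are distinct. For small $t\ne0$, the critical values are then distinct as well.
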